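# Overparametrized systems of nearly homogeneous random equations: Sharp spectral gap and fast mixing at every temperature

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider $n$ independent, rotationally invariant Gaussian polynomial equations $F(x)=0$ on the sphere $\mathbb S^{d-1}$, with $n/d\to\alpha\in(0,1)$. We assume that the equations are homogeneous of a fixed degree $p\ge2$, up to a perturbation of bounded degree whose variance $\delta$ is below a constant depending on $\alpha$ and on the degrees. All results hold with high probability, and for every $\alpha<1$.

First, the solutions form a connected manifold whose first Laplace eigenvalue is $(1-\alpha+O(\sqrt\delta)+o(1))d$ and whose intrinsic diameter is bounded independently of $d$. For $\delta=0$ this matches a great sphere of the same dimension, although the Ricci curvature is negative on most of the manifold when $\alpha>1/p$.

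Second, the Gibbs measures of the cost $\|F(x)\|^2/2$ satisfy Poincaré and logarithmic Sobolev inequalities with constants of the same order as on the round sphere, uniformly over all temperatures. We determine the smallest spectral gap over all temperatures to the same precision as above.

Finally, at any fixed temperature Langevin dynamics mixes in logarithmic time from every initialization, and its discretization samples the Gibbs measure with $O(d\log^2d)$ gradient evaluations.

## 1 Introduction

Gradient methods with noise are routinely used to solve non-convex systems that have fewer equations than unknowns. Montanari and Subag [MS23] studied a basic model for this task:

$$\text{Find }x\in\mathbb S^{d-1}\text{ such that }F_i(x)=0\text{ for all }i\le n. \tag{1}$$

The $F_i$ are i.i.d. centered Gaussian processes with $\mathbb E[F_i(x)F_i(y)]=\xi(\langle x,y\rangle)$, and $n/d\to\alpha\in(0,1)$. We write $\mathsf{Sol}$ for the set of solutions and $H(x)=|F(x)|^2/2$ for the cost.

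That work bounds the threshold for existence of solutions and analyzes a Hessian descent algorithm. It proves convergence of gradient descent only for small $\alpha$, where the dynamics stays close to its initialization. Related papers establish concentration of the volume of $\mathsf{Sol}$ [Sub23], find a solution of homogeneous systems that are almost square [MS24], and prove hardness for Lipschitz algorithms [MS26]. These results leave three questions open.

**Q1** Is the solution set well connected, or does it have bottlenecks?

**Q2** Does the landscape of $H$ trap local dynamics at some temperature?

**Q3** Can we sample a typical near-solution, instead of constructing a particular one?

We answer them in a neighborhood of the homogeneous models.

**Assumption 1.** The ratio $\alpha\in(0,1)$ and integers $2\le p\le\bar p$ are fixed, and $\xi(t)=t^p+\tilde\xi(t)$. Here $\tilde\xi$ is a polynomial of degree at most $\bar p$ with non-negative coefficients. Further, $\delta:=\tilde\xi(1)\le\delta_*$, where $\delta_*=\delta_*(\alpha,\bar p)>0$ is a small constant determined by the proofs.

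The case $\delta=0$ is the Kostlan–Shub–Smale ensemble, for which $\alpha<1$ is the entire satisfiable phase. The assumption also covers the running example $\xi_0+t^p$ of [MS23] for small $\xi_0$. Some restriction is needed, because $\mathsf{Sol}$ is empty for large $\xi_0$ [MS23, Proposition 2.1]. Under Assumption 1 we obtain the following.

**Gibbs measures.** The measure $\mu_\beta\propto e^{-\beta H}dx$ has spectral gap at least $(1-\alpha-O(\sqrt\delta)-o(1))d$ for all $\beta$ simultaneously. For a Gauss–Newton preconditioned dynamics, we compute the gap at each $\beta$.

**Solution manifold.** The set $\mathsf{Sol}$ is connected, and its spectral gap equals its dimension up to a factor $1+O(\sqrt\delta)+o(1)$.

**Logarithmic Sobolev inequality.** It holds at the same scale, uniformly in $\beta\in[0,\infty]$. Any two solutions are joined by a path of solutions of bounded length.

**Langevin dynamics.** It equilibrates rapidly from any starting point and yields a polynomial-time sampler.

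This behavior differs from that of a single equation used as an energy, namely the spherical $p$-spin glass. There the Bakry–Émery criterion gives fast mixing at high temperature, but for $p\ge3$ the gap is exponentially small at low temperature [GJ19]. The samplers of [HMP24, HMRW25] also require a high-temperature condition. In the present model the Bakry–Émery criterion fails for large $\beta$, since $\nabla^2H$ has eigenvalues of order $-d$. General results for landscapes without spurious minima [LE23, CCI+26] impose conditions on the temperature and give bounds polynomial in the dimension.

On the geometric side, Ancona and Gayet [AG23, AG25] bound from below the spectral gap of random complex varieties of fixed dimension and large degree. We are not aware of a published spectral gap estimate for real complete intersections of proportional codimension.

The four results are stated in Sections 2 to 5. The proofs are in the appendices.

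### Definitions and notations

We realize the process as $F_i(x)=\sum_j\sqrt{\xi_j}\langle G_i^{(j)},x^{\otimes j}\rangle$, where $\xi(t)=\sum_j\xi_jt^j$ and the tensors have i.i.d. standard normal entries. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|$ for the operator norm of a matrix or the injective norm of a tensor. The symbol $\nabla_S$ denotes covariant differentiation on the unit sphere.

For a smooth probability measure $\nu$ on a compact Riemannian manifold and a probability density $\varrho$ with respect to $\nu$, let

$$\mathrm{gap}(\nu)=\inf_f\frac{\int|\nabla f|^2d\nu}{\mathrm{Var}_\nu(f)},\qquad \mathrm{Ent}(\varrho)=\int\varrho\log\varrho\,d\nu,\qquad \mathcal I(\varrho)=\int\frac{|\nabla\varrho|^2}{\varrho}\,d\nu .$$

The round sphere has gap $d-1$, so $d$ is the natural scale of the gap and $1/d$ is the natural unit of time.

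Constants $C,c>0$, including those in $O(\cdot)$, depend only on $\alpha$ and $\bar p$. Terms $o(1)$ are deterministic and uniform in $\beta$. 'With high probability' means with probability tending to one as $n,d\to\infty$.

## 2 Spectral gap of the Gibbs measures

For $\beta\in[0,\infty]$, define

$$\kappa(\beta):=1-\frac{\alpha\beta}{1+\beta},\qquad \kappa(\infty):=1-\alpha .$$

For finite $\beta$, let $D_\perp F(x)$ be the Jacobian restricted to $x^\perp$, and set

$$K(x):=\Big(I+\frac{\beta}{p\,\kappa(\beta)\,d}\,D_\perp F(x)^{\mathsf T}D_\perp F(x)\Big)^{-1}. \tag{2}$$

Let $\mathrm{gap}_{\rm GN}(\mu_\beta)$ be the spectral gap of the Dirichlet form $\int\langle\nabla_Sf,K\nabla_Sf\rangle d\mu_\beta$. Since $K\preceq I$, we have $\mathrm{gap}(\mu_\beta)\ge\mathrm{gap}_{\rm GN}(\mu_\beta)$.

**Theorem 1.** *Under Assumption 1, with high probability, for all $\beta\in(0,\infty)$,*

$$\Big|\frac1d\,\mathrm{gap}_{\rm GN}(\mu_\beta)-\kappa(\beta)\Big|\le C\sqrt\delta+o(1).$$

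*In particular, $\mathrm{gap}(\mu_\beta)\ge(\kappa(\beta)-C\sqrt\delta-o(1))\,d$.*

*Proof technique.* We lift $\mu_\beta$ to the graph of a multiple of $F$. The multiple is chosen so that the coordinates of $x$ are approximate eigenfunctions with eigenvalue $\kappa(\beta)d$. This is a weighted, approximate form of Takahashi's theorem on minimal submanifolds of spheres [Tak66], and it gives the upper bound.

For the lower bound, Bochner's formula contains the squared Hessian of the test function and a curvature term. The curvature term has a large negative part, caused by the second fundamental form. We show that the squared Hessian compensates this part exactly, up to a divergence and lower order terms.

The divergence is that of an explicit vector field built from the $n$ Hessians $\nabla^2F_i$. Integrating the Hessian of a test function against a curvature-like tensor is an idea of Matsushima [Mat62], who worked on locally symmetric spaces, where the tensor is parallel. Our tensor is far from parallel. It is nevertheless almost divergence free at every point, because of cancellations among the $n$ equations. Points at which the Jacobian nearly loses rank are handled by a Hardy inequality.

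## 3 The solution manifold

By parametric transversality, $0$ is almost surely a regular value of $F$ on the sphere. Hence $\mathsf{Sol}$ is either empty or a compact manifold of dimension $d-n-1$, which we equip with the induced metric. Let $\sigma$ be its normalized volume and let $\mu_\infty\propto\det(D_\perp F\,D_\perp F^{\mathsf T})^{-1/2}\sigma$. By the co-area formula, $\mu_\infty$ is the weak limit of $\mu_\beta$ as $\beta\to\infty$.

**Theorem 2.** *Under Assumption 1, with high probability, $\mathsf{Sol}$ is non-empty and connected, and each of the three numbers*

$$\frac1d\,\mathrm{gap}(\sigma),\qquad\frac1d\,\mathrm{gap}(\mu_\infty),\qquad\frac1d\inf_{0\le\beta<\infty}\mathrm{gap}(\mu_\beta)$$

*is within $C\sqrt\delta+o(1)$ of $1-\alpha$.*

**Remark 3.1.** The first eigenvalue of a centrally symmetric submanifold of the unit sphere is at most its dimension, as coordinate test functions show. For $\delta=0$ the solution manifold therefore has asymptotically the largest possible gap. Yet its expected volume is $p^{n/2}$ times that of a great sphere of the same dimension [MS23, Proposition B.1].

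**Remark 3.2.** For $\delta=0$, Lemma B.1 and Corollary B.3 show that the Ricci tensor of $\mathsf{Sol}$ is $(1-p\alpha+o(1))d$ times the metric, outside a vanishing fraction of the volume. A curvature bound thus misses the constant for every $\alpha>0$, and has the wrong sign for $\alpha>1/p$.

## 4 Logarithmic Sobolev inequality

**Theorem 3.** *Under Assumption 1, the following holds with high probability. For $\nu=\sigma$, and for $\nu=\mu_\beta$ with any $\beta\in[0,\infty]$, every smooth positive probability density satisfies*

$$\mathrm{Ent}(\varrho)\le\frac Cd\,\mathcal I(\varrho). \tag{3}$$

*Further, the intrinsic diameter of $\mathsf{Sol}$ is at most $C$.*

*Proof technique.* Brendle's inequality for submanifolds [Bre22] and Bézout's theorem give (3) with an additive defect of order $d$. We remove the defect by applying the identity behind Theorem 1 to an extremal density. Combining extremal densities with Bochner's formula is a method of Rothaus [Rot81, Rot86].

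## 5 Langevin dynamics

Let $X_t$ be the diffusion on $\mathbb S^{d-1}$ with generator $\Delta_S-\beta\langle\nabla_SH,\nabla_S\,\cdot\,\rangle$. We discretize it as follows.

> **Algorithm 1: Noisy gradient descent**
>
> **Data:** inverse temperature $\beta$, step size $\eta$, number of steps $j_*$, any $x^0\in\mathbb S^{d-1}$.
>
> **For** $j=0,\dots,j_*-1$: set $z=\exp_{x^j}(-\eta\beta\nabla_SH(x^j))$, and let $x^{j+1}$ be the position at time $\eta$ of the Brownian motion with generator $\Delta_S$ started at $z$.
>
> **Return** $x^{j_*}$.

**Theorem 4.** *Under Assumption 1, the following holds with high probability, for all $\beta\in(0,\infty)$, all $\varepsilon_0\in(0,1/2)$ and all initializations. Write $\ell=\log((1+\beta)d/\varepsilon_0)$.*

1. *For $t\ge C\ell/d$, the law of $X_t$ is within total variation distance $\varepsilon_0$ of $\mu_\beta$.*
2. *For suitable $\eta$ and $j_*\le C(1+\beta)^2d\,\ell^2/\varepsilon_0^2$, the same is true of the output of Algorithm 1.*
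3. *$\int|F|^2d\mu_\beta\le Cd/\beta$.*

Taking $\beta$ polynomial in $d$, we sample near-solutions of any inverse polynomial accuracy in polynomially many steps.

## 6 Discussion

Nearly homogeneous overparametrized systems have no dynamical transition: for every $\alpha<1$, neither the solution set nor any Gibbs measure has a bottleneck.

The results have three limitations. The constant $\delta_*$ is not explicit, and we do not locate the value of $\xi_0$ at which the gap of the model $\xi_0+t^p$ closes. We do not treat $d-n=o(d)$. We also do not identify the optimal constant in (3).

## A Basic estimates

Let $G=F/\sqrt d$. For $x\in\mathbb S^{d-1}$, put $T=x^\perp$ and $r=DG(x)x$. Let $J$, $W=(W_i)_{i\le n}$ and $W'$ be the restrictions to $T$ of $DG(x)$, $D^2G(x)$ and $D^3G(x)$.

At a fixed $x$ these three objects are independent, since for $x=e_1$ they involve disjoint sets of coefficients (compare [MS23, Lemma 4.1]). The entries of $J$ are i.i.d. $\mathsf N(0,\xi'(1)/d)$. The $W_i$ are independent GOE matrices with off-diagonal variance $b:=\xi''(1)/d$. The tensor $W'$ is centered Gaussian, with covariance operator at most $C/d$.

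For $\beta\in(0,\infty]$, write $\kappa=\kappa(\beta)$ and define

$$k=\kappa d,\qquad\gamma=(p-1)k,\qquad\tau=\sqrt{p\kappa/\beta},\qquad N=p(p-1)\kappa^2d,$$

$$\Lambda=JJ^{\mathsf T}+\tau^2I,\quad R=J^{\mathsf T}\Lambda^{-1},\quad K=I-RJ,\quad Q=K^{1/2},\quad s^2=1\wedge\lambda_{\min}(\Lambda).$$

When $\tau=0$, we only consider points at which $\Lambda$ is invertible. For $\tau>0$, this $K$ agrees with (2). The singular value decomposition of $J$ gives

$$0\preceq K\preceq I,\qquad\|R\|\le1/s,\qquad\|\tau\Lambda^{-1}\|\le1/s,\qquad JQ=\tau\Lambda^{-1/2}J .$$

We set $\varepsilon=\sqrt\delta+\varepsilon_d$, where $\varepsilon_d\ge d^{-1/3}$ tends to zero slowly enough. By the choice of $\delta_*$, we may assume that $\varepsilon$ is below any given constant $c$.

**Lemma A.1.** *With high probability, for all $|x|\le1$ we have $\|D^jG(x)\|\le C$ for $0\le j\le4$, and*

$$|DG(x)x-pG(x)|\le C\varepsilon,\qquad\|D^2G(x)(x,\cdot)-(p-1)DG(x)\|\le C\varepsilon .$$

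*Proof.* By a net argument, the coefficient tensors have norm at most $C\sqrt d$ with probability at least $1-e^{-d}$. By Euler's identity, the process with covariance $t^p$ does not contribute to the two differences. The remaining coefficients carry a factor at most $\sqrt\delta$. ∎

**Lemma A.2.** *Let $s_0=(1-\sqrt\alpha)/2$. With high probability, for all $x$ and $\beta$, at most $C$ singular values of $J$ are below $s_0$, and*

$$|\operatorname{tr}K-k|\le C\varepsilon d,\qquad\Big|\operatorname{tr}\Lambda^{-1}-\frac{d-k}{p\kappa}\Big|\le C\varepsilon d+\frac C{s^2}.$$

*Proof.* Let $\vec\sigma\in\mathbb R^n$ list the singular values of $J$ in decreasing order. It is a $1$-Lipschitz function of $J$ in Frobenius norm. The Gaussian Poincaré and concentration inequalities give $\mathbb P(|\vec\sigma-\mathbb E\vec\sigma|\ge C+t)\le e^{-cdt^2}$ at a fixed $x$.

Each $\sigma_j$ is $C$-Lipschitz in $x$, by Lemma A.1. Fix $a>0$ and take a union bound over a net of mesh $ca$. With high probability, at every $x$, all but a bounded number (depending on $a$) of the $\sigma_j$ are within $a$ of their means. Since $\mathbb E\sigma_n\ge\sqrt{\xi'(1)}(1-\sqrt\alpha)-o(1)\ge2s_0$, the first claim follows. It also follows that the Marchenko–Pastur law holds uniformly in $x$.

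On $[s_0,\infty)$, the functions $1/(t^2+\tau^2)$ and $\tau^2/(t^2+\tau^2)$ of $t$ are bounded and Lipschitz, uniformly in $\tau$. Also $\xi'(1)=p+O(\delta)$. Apart from the contribution of the singular values below $s_0$, the traces $\operatorname{tr}\Lambda^{-1}$ and $\tau^2\operatorname{tr}\Lambda^{-1}$ are therefore $dg+O(\varepsilon d)$ and $d\tau^2g+O(\varepsilon d)$. Here $g$ is the positive solution of the Marchenko–Pastur equation

$$p\,g\,(1-\alpha+\tau^2g)=\alpha-\tau^2g .$$

Substitution shows that $g=(1-\kappa)/(p\kappa)$ and $\tau^2g=\alpha/(1+\beta)$. Finally, $\operatorname{tr}K=d-1-n+\tau^2\operatorname{tr}\Lambda^{-1}$. ∎

For $u\in\mathbb R^n$ and $v,v'\in T$, define the *slices*

$$W_u=\sum_iu_iW_i,\qquad W'_u[v]=\sum_iu_iW'_i(v,\cdot,\cdot),$$

together with the $n\times(d-1)$ matrices $W[v]$ and $W'[v,v']$, whose rows are $W_i(v,\cdot)$ and $W'_i(v,v',\cdot)$.

A *word* is a square product of at most eight factors, each possibly transposed. One, two or three factors are slices formed with vectors of norm at most one. The others are among $K$, $sR$ and $s^2\Lambda^{-1}$. We write $\mathbb E'$ for expectation over $(W,W')$ with all vectors and all other matrices held fixed.

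**Lemma A.3.** *With high probability, for all $x$ and $\beta$:*

1. *every word $P$ satisfies $|\operatorname{tr}P-\mathbb E'\operatorname{tr}P|\le d^{2/3}$;*
2. *every symmetric matrix $Y$ on $T$ satisfies $\sum_i\operatorname{tr}(W_iYW_iY)\ge-d^{2/3}\|Y\|_F^2$.*

*Proof.* First fix $x$ and the vectors, and replace the factors other than slices by deterministic matrices of norm at most $C$. On the convex set $\{\|W\|,\|W'\|\le C\}$, the trace is $C\sqrt d$-Lipschitz in Frobenius norm. Indeed, a perturbed slice is paired with a bounded matrix, whose Frobenius norm is at most $C\sqrt d$.

Extend this function to the whole space with the same Lipschitz constant. The convex set has probability at least $1-e^{-d}$, so the mean changes by $o(1)$. By Gaussian concentration, the probability of lying in the set and deviating by $d^{2/3}/2$ is at most $2e^{-cd^{4/3}}$.

To make this uniform, let $\tilde\Lambda$ be obtained from $\Lambda$ by raising the eigenvalues of $JJ^{\mathsf T}$ that are below $s_0^2$ to $s_0^2$. Define $\tilde R$ and $\tilde K$ from $\tilde\Lambda$. By Lemma A.2, the matrices $K,sR,s^2\Lambda^{-1}$ differ from $\tilde K,s\tilde R,s^2\tilde\Lambda^{-1}$ by matrices of rank and norm at most $C$.

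Regard these three corrections, the vectors, $x$, $s\in[0,1]$ and $(1+\tau^2)^{-1}\in[0,1]$ as free parameters. All objects are extended to $\mathbb R^d$ by projecting onto $x^\perp$. For fixed parameters, the factors other than slices are bounded functions of $J(x)$, hence independent of $(W,W')$, and the previous bound applies. On the event of Lemma A.1, both $\operatorname{tr}P$ and $\mathbb E'\operatorname{tr}P$ are $Cd^2$-Lipschitz in the parameters. The parameter set has a $d^{-3}$-net with $e^{Cd\log d}$ points. A union bound proves part 1.

For part 2, consider the operator norm of $\sum_i(W_i\otimes W_i-\mathbb E\,W_i\otimes W_i)$. Its mean is at most $C\sqrt{d\log d}$, by symmetrization and the noncommutative Khintchine inequality. On the same convex set it is $C\sqrt d$-Lipschitz, by Cauchy–Schwarz in $i$. Concentration and a net in $x$ bound it by $d^{2/3}$ everywhere. It remains to note that $\mathbb E\operatorname{tr}(W_iYW_iY)=b((\operatorname{tr}Y)^2+\|Y\|_F^2)\ge0$. ∎

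A word of odd degree in $W$ or in $W'$ has $\mathbb E'$-mean zero. We will need four even ones, computed by Wick's rule for unit vectors:

$$\begin{aligned}
\mathbb E'\operatorname{tr}(KW_uKW_{u'})&=b\langle u,u'\rangle\big((\operatorname{tr}K)^2+\operatorname{tr}K^2\big),\\
\mathbb E'\operatorname{tr}(\Lambda^{-1}W[v]KW[v]^{\mathsf T})&=b\big(\operatorname{tr}K+\langle v,Kv\rangle\big)\operatorname{tr}\Lambda^{-1},\\
\mathbb E'\operatorname{tr}\big((W[v]R)^2\big)&=b\big(\|R\|_F^2+|R^{\mathsf T}v|^2\big)=O(s^{-2}),\\
\mathbb E'\operatorname{tr}(R^{\mathsf T}W_uKW[v]^{\mathsf T})&=b\langle Ru,(\operatorname{tr}K+K)v\rangle=O(s^{-1}).
\end{aligned}\tag{4}$$

From now on we work on the events of these three lemmas and assume that $0$ is a regular value of $F$. The rest of the argument is deterministic.

## B Geometry of the lifted manifold

### B.1 Definition

For $\tau>0$, let

$$M=\{(x,w)\in\mathbb S^{d-1}\times\mathbb R^n:\ G(x)=\tau w\},$$

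with the induced metric. For $\tau=0$, let $M=\mathsf{Sol}$ and $w\equiv0$. We identify $T$ with the tangent space of $M$ through the isometry

$$V\mapsto(QV,V_w),\qquad V_w:=\Lambda^{-1/2}JV .$$

For $\tau=0$ we restrict to $V\in\ker J$, the range of the projector $K=Q$. Symmetric forms are identified with matrices. Derivatives $\nabla$ without a subscript are taken on $M$.

Let $\varphi=\frac12\log\det\Lambda$ and define

$$U=\tfrac12pk|w|^2+\theta\varphi,\qquad\nu\propto e^{-U}\mathrm{vol}_M,\qquad\operatorname{div}_UX=\operatorname{div}X-\langle\nabla U,X\rangle,\qquad L=\operatorname{div}_U\nabla .$$

For $\tau>0$ we take $\theta=1$. Then $\mathrm{vol}_M=\tau^{-n}e^\varphi dx$ and $pk|w|^2/2=\beta H$. So $\nu$ projects to $\mu_\beta$, and $|\nabla f|^2=\langle\nabla_Sf,K\nabla_Sf\rangle$. For $\tau=0$ we allow $\theta\in\{0,1\}$, which gives $\sigma$ and $\mu_\infty$ respectively.

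Put

$$A_i=QW_iQ,\qquad\hat A_i=A_i-r_iK,\qquad A_u=\sum_iu_iA_i,\qquad\hat A_u=\sum_iu_i\hat A_i .$$

We write $A(a,a')$ and $\hat A(a,a')$ for the corresponding $\mathbb R^n$-valued forms. Apply Lemma A.3 to the first word in (4) and to $W[v]KW_uKW[v']^{\mathsf T}$. For unit vectors $u,u'$ this gives

$$\langle A_u,A_{u'}\rangle=N\langle u,u'\rangle+O(\varepsilon d),\qquad\Big\|\sum_iA_iA_uA_i\Big\|\le\varepsilon d . \tag{5}$$

A geodesic of $M$ with velocity $V$ satisfies $\ddot x=-|QV|^2x+J^{\mathsf T}\lambda$ and $\ddot w=-\tau\lambda$ for some $\lambda\in\mathbb R^n$. Differentiating the constraint twice gives $\lambda=-\Lambda^{-1}\hat A(V,V)$. Hence

$$\nabla^2x=-K(\cdot,\cdot)\,x-R\hat A,\qquad\nabla^2w=\tau\Lambda^{-1}\hat A . \tag{6}$$

Let $(\ell_j,u_j)$ be the eigenpairs of $\Lambda$. Let $\mathcal B$ be the family consisting of $K$ and the $n$ forms $\ell_j^{-1/2}\hat A_{u_j}$. The Gauss equation reads

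$$\langle\mathrm{Riem}(X,Y)V,Y'\rangle=\sum_{B\in\mathcal B}\big[B(Y,V)B(X,Y')-B(X,V)B(Y,Y')\big]. \tag{7}$$

### B.2 Drift and curvature

Define $\mathcal Q(V)=\sum_{i,j}(\Lambda^{-1})_{ij}\langle A_iV,A_jV\rangle$.

**Lemma B.1.** *At every point of $M$, and for every unit tangent vector $V$:*

1. $\mathcal Q(V)=(p-1)(d-k)|QV|^2+O(\varepsilon d/s^2)$.
2. $|\nabla_S\varphi|\le C\varepsilon d/s$ *and* $|\nabla^2\varphi(V,V)|\le C\varepsilon d/s^2$.
3. $|Lx+kx|+|Lw+pkw|\le C\varepsilon d/s$.
4. $(\mathrm{Ric}+\nabla^2U)(V,V)=k+\gamma|V_w|^2-\mathcal Q(V)+O(\varepsilon d/s^2)$.

*Proof.* With $v=QV$, we have $\mathcal Q(V)=\operatorname{tr}(\Lambda^{-1}W[v]KW[v]^{\mathsf T})$. Part 1 follows from (4) and Lemmas A.2 and A.3.

For part 2, differentiate $J$ in a parallel frame along the great circle with velocity $v\in T$:

$$\begin{aligned}\dot J&=W[v]-rv^{\mathsf T},\\ \ddot J&=W'[v,v]-|v|^2D^2G(x,\cdot)|_T-\big(2D^2G(x,v)+Jv\big)v^{\mathsf T}.\end{aligned}\tag{8}$$

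Here $D^2G(x,\cdot)$ is the Hessian at $x$ with one argument equal to $x$. Then $\dot\varphi=\operatorname{tr}(\dot JR)$, and Lemma A.3 gives the gradient bound. Next,

$$\ddot\varphi=\operatorname{tr}(\ddot JR)+\operatorname{tr}(\Lambda^{-1}\dot JK\dot J^{\mathsf T})-\operatorname{tr}\big((\dot JR)^2\big).$$

Take $v=QV$. The rank-one terms in (8) contribute $O(s^{-2})$. Use Lemma A.1, Lemma A.3, Eq. (4) and $\operatorname{tr}(JR)=d-1-\operatorname{tr}K$. Up to $O(\varepsilon d/s^2)$, the three traces are $-(p-1)(d-k)|v|^2$, $\mathcal Q(V)$ and $0$. They cancel by part 1. By (6), $\nabla^2\varphi(V,V)=\ddot\varphi-\langle\nabla_S\varphi,R\hat A(V,V)\rangle$, which proves part 2.

Now let $h_i=\operatorname{tr}\hat A_i+pkG_i$. We can write

$$h_i=\operatorname{tr}(KW_i)+p(k-\operatorname{tr}K)G_i-(r_i-pG_i)\operatorname{tr}K,$$

so $|h|\le C\varepsilon d$ by Appendix A. We have $\nabla U=pkJ^{\mathsf T}\Lambda^{-1/2}w+\theta Q\nabla_S\varphi$. Together with (6) and $G=\tau w$, this gives

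$$Lx=-(\operatorname{tr}K)x-Rh-\theta K\nabla_S\varphi,\qquad Lw=-pkw+\tau\Lambda^{-1}(h-\theta J\nabla_S\varphi).$$

Part 3 follows, since $\|\tau\Lambda^{-1}J\|\le1$.

Finally, (6) and (7) give

$$\begin{aligned}(\mathrm{Ric}+\nabla^2U)(V,V)={}&|QV|^2\operatorname{tr}K-|KV|^2+pk|V_w|^2+\langle h,\Lambda^{-1}\hat A(V,V)\rangle\\&-\sum_{i,j}(\Lambda^{-1})_{ij}\langle\hat A_iV,\hat A_jV\rangle+\theta\nabla^2\varphi(V,V).\end{aligned}$$

Replacing $\hat A$ by $A$ in the sum costs $O(s^{-2})$, because $|r|\le C$. Since $|QV|^2+|V_w|^2=1$, part 4 follows. ∎

### B.3 A Hardy inequality

The errors above grow as $s\to0$. The next lemma controls them by a Lyapunov function argument, in the spirit of [BBCG08].

**Lemma B.2.** *For every Lipschitz function $g$ on $M$,*

$$\int\frac{g^2}{s^2}\,d\nu\le C\int g^2d\nu+\frac C{d^2}\int|\nabla g|^2d\nu .$$

*Proof.* Let $\eta\le s_0/2$ be a small constant. Let $\chi(t)=\chi_0(t/\eta^2)/t$, where $\chi_0$ is a smooth cutoff with values in $[0,1]$, equal to $1$ on $[0,1/2]$ and to $0$ on $[1,\infty)$. The function $\chi$ is $C$-Lipschitz in the variable $1/t$, so its divided differences satisfy $|\chi^{[1]}(t,t')|\le C/(tt')$.

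Let $\psi=\frac12\operatorname{tr}\bar\chi(\Lambda)$, where $\bar\chi'=\chi$. Write $J=\sum_j\sigma_ju_jv_j^{\mathsf T}$, so that $\ell_j=\sigma_j^2+\tau^2$. Along a great circle with velocity $v$, put $B_{jl}=\langle u_j,\dot Jv_l\rangle$. The Daleckii–Krein formula gives

$$\dot\psi=\sum_j\chi(\ell_j)\sigma_jB_{jj},$$

$$\ddot\psi=\sum_j\chi(\ell_j)\big(|\dot J^{\mathsf T}u_j|^2+\sigma_j\langle u_j,\ddot Jv_j\rangle\big)+\frac12\sum_{j,l}\chi^{[1]}(\ell_j,\ell_l)(\sigma_lB_{jl}+\sigma_jB_{lj})^2 .$$

At most $C$ indices have $\sigma_j<s_0$, so $|\nabla_S\psi|\le C/s$.

In the double sum, pairs with $\sigma_j,\sigma_l\ge s_0$ contribute nothing. A pair with $\sigma_j,\sigma_l<s_0$ contributes at least $-C(B_{jl}^2+B_{lj}^2)/s^2$. The mixed pairs contribute

$$-\sum_{j:\,\ell_j<\eta^2}\chi(\ell_j)\sum_{l:\,\sigma_l\ge s_0}\frac{(\sigma_lB_{jl}+\sigma_jB_{lj})^2}{\ell_l-\ell_j}\ \ge\ -\sum_j\chi(\ell_j)\Big(\sum_l\frac{\sigma_l^2}{\ell_l}B_{jl}^2+C\eta|v|^2\Big).$$

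Here we used $\sigma_j<\eta$ and $\|\dot J\|\le C|v|$, and $C$ does not depend on $\eta$. Since $K=I-\sum_l(\sigma_l^2/\ell_l)v_lv_l^{\mathsf T}$ and $\|\ddot J\|\le C|v|^2$, we obtain

$$\ddot\psi\ge\sum_j\chi(\ell_j)\big(|Q\dot J^{\mathsf T}u_j|^2-C\eta|v|^2\big)-\frac C{s^2}\sum_{\sigma_j,\sigma_l<s_0}B_{jl}^2 .$$

Sum this over $v=Qe_a$, for an orthonormal basis $(e_a)$ of $T$. Each $B_{jl}$ is a linear functional of $v$ of norm at most $C$, so the last term sums to $O(s^{-2})$. By (5) and Lemma A.3 for the word $K^2W_u$,

$$\sum_a|Q\dot J^{\mathsf T}u_j|^2=\|\hat A_{u_j}\|_F^2\ge N-C\varepsilon d .$$

Moreover, $\sum_j\chi(\ell_j)\ge s^{-2}-2\eta^{-2}$. Fix $\eta$ so small that $C\eta d\le N/4$. The chain rule and Lemma B.1(3) give

$$L\psi=\langle K,\nabla_S^2\psi\rangle+\langle\nabla_S\psi,Lx+kx\rangle\ge\frac{cd}{s^2}-Cd .$$

Finally,

$$\int g^2L\psi\,d\nu=-2\int g\langle\nabla g,\nabla\psi\rangle d\nu\le\frac{cd}2\int\frac{g^2}{s^2}d\nu+\frac Cd\int|\nabla g|^2d\nu ,$$

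and the lemma follows. ∎

For a probability density $\varrho$ on $M$, write $\mathbb E_\varrho$ for integration against $\varrho\,d\nu$, and let $\Theta=1+\mathcal I(\varrho)/d^2$.

**Corollary B.3.** *Every smooth positive probability density satisfies $\mathbb E_\varrho[s^{-2}+|w|^2]\le C\Theta$.*

*Proof.* For the first term, take $g=\sqrt\varrho$ in Lemma B.2. For the second, Lemma B.1(3) gives

$$L\big(|w|^2/2\big)\le n+\langle w,Lw\rangle\le-pk|w|^2/2+Cd/s^2 .$$

Integration by parts gives $\mathbb E_\varrho L(|w|^2/2)\ge-(\mathcal I(\varrho)\,\mathbb E_\varrho|w|^2)^{1/2}$. Combining these two bounds proves the claim. ∎

## C Spectral gap: Proof of Theorems 1 and 2

For a smooth function $f$ on $M$, write

$$V=\nabla f,\qquad S=\nabla^2f,\qquad\mathcal E=\|S\|_F^2+d|V|^2/s^2 .$$

Bochner's formula [BGL14] is

$$\Gamma_2(f):=\tfrac12L|V|^2-\langle V,\nabla Lf\rangle=\|S\|_F^2+(\mathrm{Ric}+\nabla^2U)(V,V).$$

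### C.1 Bochner's formula up to a divergence

**Proposition C.1.** *For every smooth $f$ there is a smooth vector field $Z$ on $M$ such that, pointwise,*

$$\Gamma_2(f)\ge k|V|^2+\operatorname{div}_UZ-C\varepsilon\mathcal E,\qquad|Z|\le C|V|\sqrt{\mathcal E/d}.$$

*Proof.* Let $N_\tau=N+\gamma\tau^2$, which is at least $cd$. Define

$$X_i=A_iV,\qquad y_i=\langle A_i,S\rangle-\gamma\langle\nabla G_i,V\rangle,\qquad Z=\frac1{N_\tau}\sum_i\big(y_iX_i-A_iSX_i\big).$$

We have $\langle\nabla G_i,V\rangle=\tau(V_w)_i$. By (5) and Cauchy–Schwarz,

$$|y|^2\le(1+C\varepsilon)N_\tau\big(\|S\|_F^2+\gamma|V_w|^2\big)\le CN_\tau\mathcal E . \tag{9}$$

The matrix with columns $X_i$ has operator norm at most $C|V|$ and Frobenius norm at most $C\sqrt d|V|$. Hence $|\sum_iy_iX_i|\le C|y||V|$ and $|\sum_iA_iSX_i|\le C\sqrt d\|S\|_F|V|$. This proves the bound on $|Z|$.

*Step 1: derivatives of $A$.* Since $A_i=D^2G_i(dx,dx)$,

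$$(\nabla_aA_i)(a',a'')=W'_i(Qa,Qa',Qa'')+D^2G_i(\nabla^2x(a,a'),Qa'')+D^2G_i(Qa',\nabla^2x(a,a'')). \tag{10}$$

By (6), $\nabla^2x=-RA-K(\cdot,\cdot)z$, where $z=x-Rr$ satisfies $|z|\le C/s$.

Contract (10) in $a,a'$ and subtract $A_i(\nabla U,a'')$. For unit vectors $u,a''$, and with $v=Qa''$, this gives

$$\sum_iu_i(\operatorname{div}_UA_i)(a'')=\langle u,D^2G(Lx,v)\rangle+\operatorname{tr}(KW'_u[v])-\operatorname{tr}(R^{\mathsf T}W_uKW[v]^{\mathsf T})+O(1/s).$$

Both traces are $O(\varepsilon d/s)$, by Lemma A.3 and (4). By Lemmas B.1(3) and A.1, $D^2G(Lx,v)=-\gamma Jv+O(\varepsilon d/s)$. Therefore

$$\operatorname{div}_UA_i=-\gamma\nabla G_i+E_i,\qquad\|E\|\le C\varepsilon d/s, \tag{11}$$

where $E$ is the matrix with rows $E_i$.

Next define $\mathcal Y(a;a',a'')=\sum_i(\nabla_{A_ia}A_i)(a',a'')$. Take unit vectors $a,a',a''$, and let $v,v',v''$ be their images under $Q$. By (10),

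$$\begin{aligned}\mathcal Y(a;a',a'')={}&\operatorname{tr}\big(W[v]KW'[v',v'']^{\mathsf T}\big)-\big\langle W[v'']R,\ W[v]KW[v']^{\mathsf T}\big\rangle\\&-\big\langle W[v']R,\ W[v]KW[v'']^{\mathsf T}\big\rangle+O(1/s).\end{aligned}$$

All three words are odd in $W$. Lemma A.3 gives

$$\|\mathcal Y\|\le C\varepsilon d/s . \tag{12}$$

*Step 2: the divergence.* Let $(e_a)$ be an orthonormal frame. The product rule and (11) give

$$\begin{aligned}\operatorname{div}_U(y_iX_i)={}&y_i^2+y_i\langle E_i,V\rangle+\langle\nabla_{X_i}A_i,S\rangle+\langle A_i,\nabla_{X_i}S\rangle\\&-\gamma\nabla^2G_i(X_i,V)-\gamma\langle\nabla G_i,SX_i\rangle,\\[4pt]\operatorname{div}_U(A_iSX_i)={}&\langle E_i-\gamma\nabla G_i,SX_i\rangle+\sum_a(\nabla_{e_a}S)(X_i,A_ie_a)\\&+\sum_a(\nabla_{e_a}A_i)(V,SA_ie_a)+\operatorname{tr}(A_iSA_iS).\end{aligned}$$

The terms $\gamma\langle\nabla G_i,SX_i\rangle$ cancel in the difference. The third derivatives of $f$ combine through the identity

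$$(\nabla_XS)(Y,Y')-(\nabla_YS)(X,Y')=\langle\mathrm{Riem}(X,Y)V,Y'\rangle .$$

By (7), their total contribution is $-\mathcal R$, where

$$\mathcal R=\sum_{B\in\mathcal B}\langle\mathcal T(B)V,BV\rangle,\qquad\mathcal T(B):=\sum_i\big(\langle A_i,B\rangle A_i-A_iBA_i\big).$$

We arrive at

$$N_\tau\operatorname{div}_UZ=|y|^2-\mathcal R-\gamma\sum_i\nabla^2G_i(X_i,V)-\sum_i\operatorname{tr}(A_iSA_iS)+\mathrm{Err}, \tag{13}$$

$$\mathrm{Err}=\langle y,EV\rangle-\sum_i\langle E_i,SX_i\rangle+\sum_a\big[\mathcal Y(V;e_a,Se_a)-\mathcal Y(e_a;V,Se_a)\big].$$

*Step 3: estimates.* By (9), (11) and (12),

$$|\mathrm{Err}|\le C\varepsilon\,\frac{d|V|}s\big(|y|+\sqrt d\,\|S\|_F\big)\le C\varepsilon N_\tau\mathcal E .$$

Lemma A.3(2), with $Y=QSQ$, gives $-\sum_i\operatorname{tr}(A_iSA_iS)\le C\varepsilon N_\tau\mathcal E$.

By (6), $\nabla^2G=\tau^2\Lambda^{-1}\hat A$. Since $\|\tau^2\Lambda^{-1}\|\le1$,

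$$\gamma\sum_i\nabla^2G_i(X_i,V)=\gamma\tau^2\mathcal Q(V)+O(d|V|^2).$$

It remains to evaluate $\mathcal R$. For every symmetric $B$ we have $\|\mathcal T(B)\|\le Cd\|B\|$. So the term $B=K$ contributes $O(d|V|^2)$.

The other terms sum to $\sum_{j,l}(\Lambda^{-1})_{jl}\langle\mathcal T(\hat A_j)V,\hat A_lV\rangle$. Replacing $\hat A_j=A_j-r_jK$ by $A_j$ produces three correction terms. They involve only $K$, $A_{\Lambda^{-1}r}$ and $\langle r,\Lambda^{-1}r\rangle$, and each is $O(d|V|^2/s^2)$.

By (5), $\|\mathcal T(A_u)-NA_u\|\le C\varepsilon d$ for every unit vector $u$. Summing over the eigenvectors of $\Lambda$ and using $\operatorname{tr}\Lambda^{-1}\le d/s^2$, we get

$$\mathcal R=N\mathcal Q(V)+O(\varepsilon d^2|V|^2/s^2).$$

Inserting these estimates and (9) in (13) yields

$$\operatorname{div}_UZ\le\|S\|_F^2+\gamma|V_w|^2-\mathcal Q(V)+C\varepsilon\mathcal E .$$

By Bochner's formula and Lemma B.1(4), the right-hand side is at most $\Gamma_2(f)-k|V|^2+C\varepsilon\mathcal E$. ∎

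**Lemma C.2.** *Let $\vartheta\in\{0,1\}$ and suppose that $\varrho=e^{\vartheta f}$ is a probability density. If $\mathbb E_\varrho\Gamma_2(f)=\lambda\,\mathbb E_\varrho|V|^2$ with $0\le\lambda\le d$, then*

$$\mathbb E_\varrho\mathcal E\le Cd\,\mathbb E_\varrho|V|^2+\frac{C\vartheta}d\,\mathbb E_\varrho|V|^4 .$$

*Proof.* Lemma B.1 gives $\mathcal E\le\Gamma_2(f)+Cd|V|^2/s^2$. Lemma B.2, applied to $g=|V|\sqrt\varrho$, gives

$$\mathbb E_\varrho\big[|V|^2/s^2\big]\le C\,\mathbb E_\varrho|V|^2+Cd^{-2}\,\mathbb E_\varrho\big[\|S\|_F^2+\vartheta|V|^4\big].$$

For large $d$, the resulting term $Cd^{-1}\mathbb E_\varrho\|S\|_F^2$ is absorbed by $\mathbb E_\varrho\mathcal E$. ∎

### C.2 Proof of Theorem 1

Suppose that $-Lf=\lambda f$ with $f\ne0$ and $0<\lambda\le d$. Then $\int\Gamma_2(f)d\nu=\int(Lf)^2d\nu=\lambda\int|V|^2d\nu$. Integrate Proposition C.1 and use Lemma C.2 with $\vartheta=0$. The divergence drops out, and we obtain $\lambda\ge k-C\varepsilon d$. Every positive eigenvalue of $-L$ is thus at least $k-C\varepsilon d$.

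For the upper bound, use the coordinates $x_1,\dots,x_d$ as test functions. We have $\sum_a|\nabla x_a|^2=\operatorname{tr}K\le k+C\varepsilon d$. Since $\int Lx\,d\nu=0$, Lemma B.1(3) and Corollary B.3 give $|\int x\,d\nu|\le C\varepsilon$. Hence $\sum_a\mathrm{Var}_\nu(x_a)\ge1-C\varepsilon^2$.

We conclude that, whenever $M$ is connected,

$$|\mathrm{gap}(\nu)-k|\le C\varepsilon d . \tag{14}$$

For $\tau>0$, the manifold $M$ is a graph over the sphere and $\mathrm{gap}(\nu)=\mathrm{gap}_{\rm GN}(\mu_\beta)$. This proves the theorem. ∎

### C.3 Proof of Theorem 2

Corollary B.3 with $\varrho=1$ gives

$$\int|F|^2d\mu_\beta=d\tau^2\int|w|^2d\nu\le Cd/\beta . \tag{15}$$

Letting $\beta\to\infty$ shows that $\mathsf{Sol}\ne\emptyset$, and therefore $\mu_\beta\to\mu_\infty$ weakly.

Any smooth function on $\mathsf{Sol}$ extends smoothly to the sphere with vanishing normal derivative. Using such extensions as test functions, we get

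$$\limsup_{\beta\to\infty}\mathrm{gap}(\mu_\beta)\le\mathrm{gap}(\mu_\infty).$$

By Theorem 1 the left-hand side is positive, so $\mathsf{Sol}$ is connected. Equation (14), with $\tau=0$ and $\theta\in\{0,1\}$, now gives the first two gaps. The third follows from the last display, Theorem 1 and $\mathrm{gap}(\mu_0)=d-1$. ∎

## D Logarithmic Sobolev inequality: Proof of Theorem 3

### D.1 An inequality with a defect

**Lemma D.1.** *Every smooth positive probability density on $M$ satisfies $\mathrm{Ent}(\varrho)\le Cd\,\Theta$. If $\tau=0$, then $\mathrm{Ent}(\varrho)\le Cd+d\log\Theta$.*

*Proof.* Let $m=\dim M\ge cd$, and let $\mathbf H=\Delta(x,w)$ be the mean curvature vector of $M$ in Euclidean space. Brendle's theorem [Bre22] applies to any closed $m$-dimensional submanifold of Euclidean space. It states that every smooth positive probability density $q$ with respect to volume satisfies

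$$\int q\log q+m+\frac m2\log(4\pi)\le\int q\big(|\nabla\log q|^2+|\mathbf H|^2\big).$$

Optimizing over dilations of the submanifold gives

$$\int q\log q\le\frac m2\log\Big(\frac1{2\pi em}\int q\big(|\nabla\log q|^2+|\mathbf H|^2\big)\Big).$$

Take $q=\varrho e^{-U}/\mathcal Z$, where $\mathcal Z=\int e^{-U}d\mathrm{vol}$. By Lemma B.1, $|\nabla U|+|\mathbf H|\le Cd(s^{-1}+|w|)$. Corollary B.3 then gives $\int q\log q\le\frac m2\log(Cd\,\Theta)$. Moreover,

$$\mathrm{Ent}(\varrho)=\int q\log q+\mathbb E_\varrho U+\log\mathcal Z .$$

Let $\mathcal Z_0=\int e^{-pk|w|^2/2}d\mathrm{vol}$. Jensen's inequality gives $\log\mathcal Z\le\log\mathcal Z_0-\theta\int\varphi\,d\nu$. We also have

$$\tfrac12s^2(1+\tau^2)I\preceq\Lambda\preceq C(1+\tau^2)I .$$

Since $\int s^{-2}d\nu\le C$, it follows that $\sup\varphi-\int\varphi\,d\nu\le Cd$. Hence

$$\mathbb E_\varrho U+\log\mathcal Z\le Cd\,\mathbb E_\varrho|w|^2+Cd+\log\mathcal Z_0 .$$

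To bound $\mathcal Z_0$, use the Cauchy–Binet formula. The volume element of $M$ is at most the sum of the absolute Jacobians of its projections onto $m$ coordinates, and there are at most $2^{d+n}$ such projections. By Bézout's theorem, each fiber contains at most $2\bar p^{\,n}$ regular points. The part of $M$ in the ball of radius $t$ therefore has volume at most $2^{d+n+1}\bar p^{\,n}(2\pi e/m)^{m/2}t^m$. Summing over the shells $j\le|w|<j+1$ gives $\log\mathcal Z_0\le Cd-\frac m2\log d$.

Altogether,

$$\mathrm{Ent}(\varrho)\le Cd+\frac m2\log\Theta+Cd\,\mathbb E_\varrho|w|^2 .$$

The last term vanishes for $\tau=0$, and is at most $Cd\,\Theta$ in general. ∎

By approximation, every nonzero Lipschitz function $g$ then satisfies

$$\int g^2\log\frac{g^2}{\int g^2d\nu}\,d\nu\le Cd\int g^2d\nu+\frac Cd\int|\nabla g|^2d\nu . \tag{16}$$

### D.2 Removing the defect

Let $\lambda=c_1d$, with $c_1\in(0,1)$ a small constant. The constants $C$ below do not depend on $c_1$.

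The manifold $M$ is compact and connected. By Rothaus's theorem [Rot81], the functional $\mathcal I(\varrho)-2\lambda\,\mathrm{Ent}(\varrho)$ attains its minimum over probability densities at a smooth positive density $\varrho=e^f$. Write $\mathcal I=\mathbb E_\varrho|V|^2$. The Euler–Lagrange equation is

$$Lf+\tfrac12|V|^2+\lambda f=a,\qquad a=\lambda\,\mathrm{Ent}(\varrho)-\tfrac12\mathcal I\ge0 . \tag{17}$$

The sign of $a$ comes from comparison with the constant density. Suppose, for contradiction, that $\mathcal I>0$.

We have $\mathbb E_\varrho L|V|^2=-\mathbb E_\varrho\langle V,\nabla|V|^2\rangle$. Differentiating (17) then gives $\mathbb E_\varrho\Gamma_2(f)=\lambda\mathcal I$. By Lemma C.2,

$$\mathbb E_\varrho\mathcal E\le Cd\,\mathcal I+\frac Cd\,\mathbb E_\varrho|V|^4 . \tag{18}$$

Another integration by parts gives $\mathbb E_\varrho[|V|^2(Lf+|V|^2)]=-2\,\mathbb E_\varrho S(V,V)$. Together with (17), this implies

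$$\tfrac12\mathbb E_\varrho|V|^4\le\lambda\,\mathbb E_\varrho[f|V|^2]+2\,\mathbb E_\varrho\big[\|S\|_F|V|^2\big].$$

Apply (16) to $g=|V|\sqrt\varrho$. Jensen's inequality gives $\mathbb E_\varrho[|V|^2\log(|V|^2/\mathcal I)]\ge0$, so

$$\mathbb E_\varrho[f|V|^2]\le Cd\,\mathcal I+\frac Cd\,\mathbb E_\varrho\big[\|S\|_F^2+|V|^4\big].$$

For small $c_1$, the last two displays yield $\mathbb E_\varrho|V|^4\le Cc_1d^2\mathcal I+C\,\mathbb E_\varrho\mathcal E$. With (18), we obtain, for large $d$,

$$\mathbb E_\varrho|V|^4\le Cc_1d^2\,\mathcal I,\qquad\mathbb E_\varrho\mathcal E\le Cd\,\mathcal I .$$

Now integrate Proposition C.1 against $\varrho\,d\nu$. The divergence contributes $-\mathbb E_\varrho\langle Z,V\rangle$, and

$$|\mathbb E_\varrho\langle Z,V\rangle|\le C\big(d^{-1}\,\mathbb E_\varrho\mathcal E\ \mathbb E_\varrho|V|^4\big)^{1/2}\le C\sqrt{c_1}\,d\,\mathcal I .$$

Dividing by $d\,\mathcal I$ gives $c_1\ge1-\alpha-C\sqrt{c_1}-C\varepsilon$. This is false when $c_1$ and $\varepsilon$ are small.

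The minimizer is therefore constant, and $2c_1d\,\mathrm{Ent}\le\mathcal I$ for all densities on $M$. For $\tau=0$ this is (3). For $\tau>0$ it implies (3), because $K\preceq I$. The case $\beta=0$ follows by continuity.

### D.3 The diameter

We use Herbst's argument; see [BGL14] for related entropy–energy bounds on the diameter. Let $g$ be $1$-Lipschitz on $\mathsf{Sol}$ and let $\varrho_t\propto e^{tg}$, so that $\mathcal I(\varrho_t)\le t^2$. The derivative of $t^{-1}\log\int e^{tg}d\sigma$ is $\mathrm{Ent}(\varrho_t)/t^2$.

Use (3) for $t\le d$ and Lemma D.1 for $t\ge d$. This gives

$$\max g-\int g\,d\sigma\le\int_0^d\frac Cd\,dt+\int_d^\infty\frac{Cd+d\log(1+t^2/d^2)}{t^2}\,dt\le C .$$

Taking $g=\pm\operatorname{dist}(x_0,\cdot)$, for an arbitrary solution $x_0$, bounds the diameter. ∎

## E Analysis of Langevin dynamics: Proof of Theorem 4

Part 3 is (15).

For part 1, Lemma A.1 bounds the Bakry–Émery curvature of $\mu_\beta$ from below by $-\rho$, where $\rho=C(1+\beta)d$. Under such a bound, the log-Harnack inequality [Wan10] states that the transition kernel satisfies

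$$\mathrm{KL}\big(P_t(x,\cdot)\,\|\,P_t(x',\cdot)\big)\le\frac{\rho\operatorname{dist}(x,x')^2}{2(1-e^{-2\rho t})}.$$

Take $t=1/\rho$ and average over $x'\sim\mu_\beta$. By convexity, $\mathrm{KL}(P_{1/\rho}(x,\cdot)\|\mu_\beta)\le C\rho$. After that time, Theorem 3 makes the relative entropy decay at exponential rate $cd$. Pinsker's inequality proves part 1.

For part 2, let $D(x)=-\beta\nabla_SH(x)$ and $\Omega_j=D(x^j)(x^j)^{\mathsf T}-x^jD(x^j)^{\mathsf T}$. Rotations commute with $\Delta_S$. A step of Algorithm 1 is therefore the time-$\eta$ transition of the diffusion $\tilde X$ with generator $\Delta_S+\langle\Omega_jx,\nabla_S\,\cdot\,\rangle$.

The vector fields $D(x)$ and $\Omega_jx$ agree at $x^j$ and are $C\beta d$-Lipschitz. During the step, $\mathbb E|\tilde X_t-x^j|^2\le C(d\eta+\beta^2d^2\eta^2)$. By Girsanov's theorem, the relative entropy of the path of $\tilde X$ with respect to that of $X$, up to time $t_*=j_*\eta$, is at most

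$$C\,t_*\,\beta^2d^2\,(d\eta+\beta^2d^2\eta^2).$$

Choose $\eta=c\varepsilon_0^2/((1+\beta)^2d^2\ell)$, and let $t_*$ be the first multiple of $\eta$ above $C\ell/d$. For $c$ small, the last display is at most $\varepsilon_0^2/2$. Pinsker's inequality and part 1, applied with $\varepsilon_0/2$, complete the proof. ∎
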